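# Compatible Features and Minimax Rates for Critics That Estimate the Policy Hessian

Claude

*Autonomous unpublished manuscript*

***Abstract*—A critic with one feature per policy parameter yields the exact policy gradient in every environment. We ask whether critics can obtain the policy Hessian at a similarly small cost, and show that they cannot. We first identify the smallest feature space for which the two-critic scheme of Wang and Paschalidis is exact. Its dimension grows with the number of states $S$, and with their features the estimate can converge to any symmetric matrix, whatever the true Hessian. We then consider arbitrary estimators of the $k$th derivative of the average reward from $T$ independent on-policy records, each showing the state and action at $d$ times. Multi-step transitions are the case $d=2$. For $k<d$ the error is bounded independently of $S$. For $k\ge d$ the minimax error is of order $\epsilon\ln^{k-d+1}(e/\epsilon)$, where $\epsilon=\min\{1,S/(T\ln T)\}$, up to a nearly parametric additive term. In particular, telling a local maximum from a local minimum takes on the order of $S/\ln S$ multi-step transitions.**

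***Index Terms*—Actor-critic algorithms, compatible features, Markov decision processes, minimax estimation, Newton's method.**

## I. Introduction

ACTOR-CRITIC methods are attractive for large Markov Decision Processes (MDPs) because the critic can be small. If its features include the scores of the policy, projecting the state-action value function on them leaves the policy gradient unchanged [1], [2]. These *compatible features* depend only on the policy and work in every environment.

Wang and Paschalidis [3] proposed a second-order counterpart. One critic approximates the value function with $O(n^2)$ features, where $n$ is the number of policy parameters. Its output, multiplied by the score, is the reward of a second critic, and the two are combined into a Hessian estimate. They show that projections of the two *true* value functions preserve the Hessian. The second critic, however, is driven by the *approximate* first one. This suggests a question: what does it take for critics to recover the Hessian?

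Earlier work avoids the question in several ways. The methods of [4], [5] discard the terms that contain the gradient of the value function. The quadratic critic of [6] is compatible with an approximation of the Hessian for deterministic policies. The gradient critic of [7] is shown to be unbiased when the features represent the value function exactly. Estimators that use whole trajectories need no critic [8, Sec. 7.3].

We give two answers. First, we characterize the features that make the scheme of [3] exact. They must contain a separate copy of the score for every state, although they need not represent the value function. Second, we show that the obstruction lies in the data on which critics are trained, and so also affects nonlinear and adaptively chosen critics. We bound the minimax error above and below for every derivative order $k$ and every number $d\ge2$ of observed time points. Each additional point removes one logarithmic factor from the state-dependent term, until that term disappears at $d=k+1$.

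Our statistical tools are polynomial approximation and moment matching, as developed for entropy estimation [9]–[11]. The closest statistical result is the error rate $S/(T\ln T)+T^{-1/2}$ for a treatment effect with a discrete confounder, with the lower bound in [12] and the upper bound in [13]. That functional divides by unknown probabilities once. Ours does so repeatedly along a Markov chain, and has a different rate. Differences between transition data and trajectory data are known for off-policy learning with function approximation [14], [15]. Here the data are on-policy, and the value and its gradient are both easy to estimate.

Section II sets up the model, and Section III treats compatible features. Section IV states the minimax theorem, whose upper and lower bounds are proved in Sections V and VI. Section VII works out a two-state example.

*Notation:* A prime denotes transpose, $\|\cdot\|$ is the supremum norm, and $1_x$ is the indicator of state $x$. Distributions are row vectors, and $\eta(f)$ is the mean of $f$ under $\eta$. A function placed among operators acts by multiplication. The positive constants $c,C$ depend only on $k,d$ and the constants $B,\kappa,\rho$ of Assumption A.

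## II. Markov Decision Processes

Let $\mathbb X$ and $\mathbb U$ be finite state and action spaces. An *environment* consists of transition probabilities $p(\bar x|x,u)$ and a reward $g(x,u)$. The policy $\mu_{\boldsymbol\theta}(u|x)$ is known, positive, and smooth in $\boldsymbol\theta\in\mathbb R^n$. We fix $\boldsymbol\theta$ and usually omit it.

The chain $y_t=(x_t,u_t)$ is assumed irreducible and aperiodic. It has transition operator $P$ and stationary law $\eta(x,u)=\pi(x)\mu(u|x)$. The average reward is $\bar\alpha=\eta(g)$. Put

$$\langle f,h\rangle=\eta(fh),\qquad Zf=\sum_{t\ge0}\big(P^tf-\eta(f)\big),$$

$$\boldsymbol\psi=\nabla\ln\mu,\qquad \boldsymbol\varphi=\nabla^2\ln\mu,\qquad \mathbf F=\eta(\boldsymbol\psi\boldsymbol\psi').$$

A function is *centered* if its mean over $u\sim\mu(\cdot|x)$ vanishes for every $x$. Both $\boldsymbol\psi$ and $\boldsymbol\varphi+\boldsymbol\psi\boldsymbol\psi'$ are centered, and $P$ annihilates centered functions.

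With $Q=Zg$ and $\tilde{\mathbf Q}=Z(\boldsymbol\psi Q)$, the gradient formula [2] and the Hessian formula [3, Cor. IV.4] are

$$\nabla\bar\alpha=\langle Q,\boldsymbol\psi\rangle,\tag{1}$$

$$\nabla^2\bar\alpha=\langle Q,\boldsymbol\varphi-\boldsymbol\psi\boldsymbol\psi'\rangle+\langle\tilde{\mathbf Q},\boldsymbol\psi'\rangle+\langle\boldsymbol\psi,\tilde{\mathbf Q}'\rangle.\tag{2}$$

## III. Compatible Features for the Policy Hessian

### A. The Limit of the Two Critics

Let $\Phi$ be a linear space of features containing the constants and $\psi^1,\dots,\psi^n$. Let $\Pi$ be the orthogonal projection on $\Phi$. A Least Squares Temporal Difference critic with parameter $\lambda\in[0,1]$ and reward $f$ seeks $\hat f\in\Phi$ such that

$$\sum_{t\ge0}\lambda^t\big\langle\phi,P^t\big(f-\eta(f)+P\hat f-\hat f\big)\big\rangle=0\qquad\text{for all }\phi\in\Phi.\tag{3}$$

For $\lambda=1$ the sum telescopes, and $\hat f=\Pi Zf$ up to a constant.

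Let $\hat Q$ solve (3) for the reward $g$, and let $\check{\mathbf Q}$ solve it componentwise for the reward $\boldsymbol\psi\hat Q$. Define $\hat{\mathbf H}$ by substituting $(\hat Q,\check{\mathbf Q})$ for $(Q,\tilde{\mathbf Q})$ in (2). This is the stationary mean of the Hessian sample in [3, Eq. (31)] once both critics have converged, with the clipping of critic parameters inactive. Adding a constant to $\hat Q$ adds the same multiple of $\boldsymbol\psi$ to $\check{\mathbf Q}$ and leaves $\hat{\mathbf H}$ unchanged.

We use the function $\mathbf w=\nabla\ln\pi$, which was studied in [16].

*Lemma III.1:* Let $\boldsymbol\Xi=\boldsymbol\varphi+\boldsymbol\psi\boldsymbol\psi'+\mathbf w\boldsymbol\psi'+\boldsymbol\psi\mathbf w'$. Then $\nabla^2\bar\alpha=\langle Q,\boldsymbol\Xi\rangle$ and, for $\lambda=1$, $\hat{\mathbf H}=\langle\Pi Q,\boldsymbol\Xi\rangle$.

*Proof:* Formula (1) for an arbitrary fixed reward $f$ gives $\langle Zf,\boldsymbol\psi\rangle=\langle f,\mathbf w+\boldsymbol\psi\rangle$. Hence the right side of (2), evaluated at the pair $(h,Z(\boldsymbol\psi h))$, equals $\langle h,\boldsymbol\Xi\rangle$. Projecting the second member of the pair has no effect, since $\psi^i\in\Phi$. Take $h=Q$ and $h=\Pi Q$. ■

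### B. The Smallest Exact Critic

*Theorem III.2 (Second-Order Compatibility):* Suppose that $|\mathbb X|\ge2$, that $\psi^1,\dots,\psi^n$ are linearly independent, and that $\lambda=1$. Then $\hat{\mathbf H}=\nabla^2\bar\alpha$ in every environment if and only if

$$\varphi^{ij}+\psi^i\psi^j\in\Phi\quad\text{and}\quad 1_x\psi^i\in\Phi\qquad\text{for all }i,j,x.\tag{4}$$

In particular, exactness requires $\dim\Phi\ge\sum_x\dim\operatorname{span}\{\boldsymbol\psi(x,u):u\in\mathbb U\}$.

*Proof:* As $g$ varies, $Q$ ranges over all functions of mean zero. By Lemma III.1, exactness is therefore equivalent to $\Xi^{ij}\in\Phi$ for all $i,j$ and all $p$. Since $\mathbf w$ depends only on the state, (4) is sufficient.

For necessity, let $\nu$ be a positive distribution on $\mathbb X$. The kernel $p(\bar x|x,u)=\nu(\bar x)$ has $\mathbf w=\mathbf 0$, which gives the first part of (4). Next take $f:\mathbb X\to\mathbb R$ with $\nu(f)=0$, compute $\mathbf F$ under $\nu$, and for small $\delta>0$ set

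$$p(\bar x|x,u)=\nu(\bar x)\big[1+\delta f(\bar x)(\mathbf F^{-1}\boldsymbol\psi(x,u))^i\big],$$

with $\boldsymbol\psi$ frozen at $\boldsymbol\theta$. Then $\pi=\nu$. By (1), the stationary mean of the frozen $\boldsymbol\psi$ has derivative $\mathbf F$, so $w^i=\delta f$. The entry $\Xi^{ii}$ now gives $f\psi^i\in\Phi$. Every $f$ taking both signs has mean zero under some positive $\nu$, and such functions span $\mathbb R^{\mathbb X}$. ■

The features of [3] are $\psi^i$, $\varphi^{ij}$ and $\psi^i\psi^j$. The next result applies to them.

*Theorem III.3:* Consider a policy on a state space $\mathbb X_0$ for which the functions $\psi^i$ and $\varphi^{ij}+\psi^i\psi^j$, $i\le j$, are linearly independent. Append a tag $\mathbf v\in\{\pm1\}^n$ to the state. Suppose that the policy and the features ignore the tag, and that $\Phi$ contains the functions just listed. For any symmetric matrices $\mathbf H_1,\mathbf H_2$ there is an environment in which

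$$\nabla\bar\alpha=\mathbf 0,\qquad\nabla^2\bar\alpha=\mathbf H_1,\qquad\hat{\mathbf H}=\mathbf H_2\quad\text{for every }\lambda\in[0,1].$$

*Proof:* Draw the next state in $\mathbb X_0$ uniformly. Independently, draw the next tag $\bar{\mathbf v}$ with probability $2^{-n}(1+\delta\bar{\mathbf v}'\mathbf F^{-1}\boldsymbol\psi)$, for small $\delta>0$. As above, $\pi$ is uniform and $\mathbf w=\delta\mathbf v$.

By linear independence, some combination $g_1$ of the listed functions satisfies $\langle g_1,\boldsymbol\psi\rangle=\mathbf 0$ and $\langle g_1,\boldsymbol\varphi+\boldsymbol\psi\boldsymbol\psi'\rangle=\mathbf H_2$. Put

$$g=g_1+\mathbf v'\mathbf A\boldsymbol\psi,\qquad\mathbf A=(\mathbf H_1-\mathbf H_2)\mathbf F^{-1}/(2\delta).$$

This reward is centered, so $Q=g$. Its second term is orthogonal to all functions that ignore the tag. Thus $\Pi Q=g_1$ and $\nabla\bar\alpha=\mathbf 0$.

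We have $Pg=0$, and $Pf=\eta(f)$ whenever $f$ ignores the tag. For both critics, then, only the term $t=0$ of (3) survives, and $\lambda$ is irrelevant. Lemma III.1 gives $\hat{\mathbf H}=\mathbf H_2$ and $\nabla^2\bar\alpha=\mathbf H_2+\delta(\mathbf A\mathbf F+\mathbf F\mathbf A')=\mathbf H_1$. ■

## IV. Estimation of Policy Derivatives From Records

We now allow any estimator and restrict only the data. We take $\theta$ scalar, since mixed partial derivatives follow from directional ones by polarization. Define the centered functions $h_j=(\partial_\theta^j\mu)/(j!\,\mu)$, $j\ge1$.

*Assumption A:* For fixed $B\ge1$, $\kappa\ge2$ and $\rho\in(0,1)$:

1) $|\mathbb X|\le S$ and $\|g\|\le1$.
2) $\|h_j\|\le B$ for $1\le j\le k$.
3) $\|P^tf-\eta(f)\|\le\kappa\rho^t\|f\|$ for all $f$ and $t\ge0$.

*Definition 1:* To obtain a *$d$-point record*, the learner chooses times $0\le\tau_1\le\dots\le\tau_d$. A fresh stationary trajectory is drawn. The learner sees $y_{\tau_1},\dots,y_{\tau_d}$ and all rewards $g(y_t)$, $0\le t\le\tau_d$.

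Two-point records include multi-step transitions of any length: a first pair, the ensuing rewards, and a last pair. Let $\mathcal R_{k,d}(S,T)$ be the minimax root mean squared error for $\bar\alpha^{(k)}(\theta)$ from $T$ records, over all policies and environments satisfying Assumption A. The learner knows the policy and may choose the times adaptively.

*Theorem IV.1 (Minimax Error):* Let $k\ge1$ and $d\ge2$, and let $S,T\ge C$. Put

$$\epsilon=\min\Big\{1,\frac{S}{T\ln T}\Big\},\qquad\delta_T=\frac{(\ln T)^{3k/2}}{\sqrt T}.$$

If $k<d$, then $\mathcal R_{k,d}\le C\delta_T$. If $k\ge d$, then

$$c\Big(\epsilon\ln^{k-d+1}\frac e\epsilon+\frac1{\sqrt T}\Big)\le\mathcal R_{k,d}\le C\Big(\epsilon\ln^{k-d+1}\frac e\epsilon+\delta_T\Big).\tag{5}$$

The bounds in (5) match up to constants when $S\ge\sqrt T(\ln T)^{3k/2+1}$. They also show that, for $k\ge d$, the error tends to zero if and only if $S=o(T\ln T)$.

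The proof starts from a standard perturbation series. By Assumption A.(3), every centered $h$ satisfies

$$\Big|\sum_u\mu(u|x)h(x,u)(P^tf)(x,u)\Big|\le\kappa\rho^t\|h\|\|f\|.\tag{6}$$

*Lemma IV.2:* Let $\iota=(j_1,\dots,j_r;t_1,\dots,t_r)$ range over all $r\le k$, all positive $j_i$ with sum $k$, and all $t_1,\dots,t_{r-1}\ge1$, $t_r\ge0$. Then

$$\bar\alpha^{(k)}=k!\sum_\iota M_\iota,\qquad M_\iota=\eta\big(h_{j_1}P^{t_1}\cdots h_{j_r}P^{t_r}g\big).\tag{7}$$

Moreover, $|M_\iota|\le C\rho^{t_1+\dots+t_r}$, and hence $|\bar\alpha^{(k)}|\le C$.

*Proof:* Let $\Delta=\mu_{\theta+s}/\mu_\theta-1$, and let $\eta_s$ be the stationary law at $\theta+s$. Stationarity reads $\eta_s(f)=\eta_s(Pf)+\eta_s(P\Delta f)$. Iterating gives $\eta_s=\eta+\eta_sD_\Delta$, where $D_h=\sum_{t\ge0}PhP^t$. By (6), $D_h$ has norm at most $C\|h\|$ for centered $h$. Thus $\eta_s=\eta\sum_{r\ge0}D_\Delta^r$ for small $s$. Substitute $\Delta=\sum_{j\le k}s^jh_j+o(s^k)$ and collect the coefficient of $s^k$. The bound on $M_\iota$ follows by applying (6) repeatedly. ■

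A term of (7) involves up to $k+1$ times. When $k\ge d$, some terms must be assembled from several records that meet at common states.

## V. An Estimation Algorithm

### A. Weighting Step

Joining two records at $x$ requires division by the unknown $\pi(x)$. Set $J=\lfloor(\ln T)/(10k)\rfloor\ge2$ and, for a count $N$, define

$$a(N)=\frac1{N+1}\left[1+(-1)^N\binom J{N+3}\Big/\binom J2\right].$$

The alternating correction comes from a Laguerre polynomial. Related corrections are used to predict unseen species [17].

*Lemma V.1:* Let $N$ be Poisson with mean $\xi>0$, and put $b(\xi)=\xi\,\mathbf Ea(N)$. Then

$$|1-b(\xi)|\le\min\Big\{1,\frac4{(J-1)\xi}\Big\},\tag{8}$$

$$\xi\,\mathbf Ea(N)^2\le\frac{C\,8^J}{1+\xi},\qquad\xi^2\mathbf Ea(N)^2+\xi^3\operatorname{Var}a(N)\le C\Big(1+\frac{8^J}{1+\xi}\Big).\tag{9}$$

*Proof:* See Appendix A. ■

### B. Joining Step

Keep the indices $\iota$ with all $t_i\le\lceil\ln T/\ln(1/\rho)\rceil$. Their number is $\Lambda\le C(\ln T)^k$, and the discarded terms contribute at most $C/T$. Set $T_0=T/(4k)$ and $T_1=T_0/\Lambda$.

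Cut each kept term into $q=\max\{1,r-d+2\}$ pieces.

- Piece $i<q$ uses the times $0,t_i$. Its weight is $h_{j_i}(y_0)$.
- Piece $q$ uses the times $0,\ t_q,\ t_q+t_{q+1},\dots,\ t_q+\dots+t_r$, of which there are at most $d$. Its weight is the product of $h_{j_q},\dots,h_{j_r},g$ evaluated at these times, in order.

For each piece, draw a Poisson number of records with mean $T_1$. Let $\hat{\mathbf N}_i(x,\bar x)$ be the total weight of those with first state $x$ and last state $\bar x$, divided by $T_1$.

For each $i=2,\dots,k$, also draw a separate batch of Poisson size with mean $T_0$, shared by all $\iota$. Let $N_i(x)$ count its records with first state $x$, and put $\hat{\mathbf D}_i=\operatorname{diag}(T_0a(N_i(x)))$. The estimate is $k!\sum_\iota\hat M_\iota$, where

$$\hat M_\iota=\mathbf 1'\hat{\mathbf N}_1\hat{\mathbf D}_2\hat{\mathbf N}_2\cdots\hat{\mathbf D}_q\hat{\mathbf N}_q\mathbf 1.$$

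The total number of records is Poisson with mean at most $T/2$. If it exceeds $T$, output zero. This adds at most $Ce^{-cT}$ to the mean squared error, so we analyze the version without this cap.

### C. Error Analysis

*Proof of the upper bounds in Theorem IV.1:* If $k<d$, then $q=1$. Each $\hat M_\iota$ is unbiased with variance at most $C/T_1$, so the error is at most $C\Lambda/\sqrt{T_1}\le C\delta_T$.

Let $k\ge d$. We may assume $S\le T\ln T$, since otherwise the estimate zero suffices. For the analysis, put

$$\hat{\mathbf D}_1=\operatorname{diag}(1/\pi),\qquad\hat{\mathbf K}_i=\hat{\mathbf D}_i\hat{\mathbf N}_i,\qquad\mathbf K_i=\operatorname{diag}(1/\pi)\,\mathbf E\hat{\mathbf N}_i.$$

Then $\hat M_\iota=\pi\hat{\mathbf K}_1\cdots\hat{\mathbf K}_q\mathbf 1$, and the Markov property gives $M_\iota=\pi\mathbf K_1\cdots\mathbf K_q\mathbf 1$. Write $b$ for the function $x\mapsto b(T_0\pi(x))$. We have $|b|\le2$, $\mathbf E\hat{\mathbf K}_1=\mathbf K_1$, and $\mathbf E\hat{\mathbf K}_i=b\mathbf K_i$ for $i\ge2$.

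Let $\mathbf R_i$ be the transition matrix from the first to the last state of piece $i$. Then $\pi\mathbf R_i=\pi$ and $|\mathbf K_i|\le C\mathbf R_i$ entrywise. By (6),

$$\|\mathbf K_if\|\le C\rho^{t_i}\|f\|\quad(i<q),\qquad\|\mathbf K_q\mathbf 1\|\le C\rho^{t_q+\dots+t_r}.\tag{10}$$

*Bias.* The factors $\hat{\mathbf K}_i$ are independent, so

$$M_\iota-\mathbf E\hat M_\iota=\sum_{i=2}^q(\pi\mathbf K_1\cdots\mathbf K_{i-1})\,(1-b)\,(\mathbf K_i\,b\mathbf K_{i+1}\cdots b\mathbf K_q\mathbf 1).$$

The row vector on the left is bounded entrywise by $C\pi$. By (10), its $\ell_1$ norm is also at most $C\rho^{t_1+\dots+t_{i-1}}$. By (8), $\|1-b\|\le1$ and $\pi(|1-b|)\le C\epsilon$. The $i$th summand is therefore at most

$$C\min\{\epsilon,\rho^{t_1+\dots+t_{i-1}}\}\,\rho^{t_i+\dots+t_r}$$

in absolute value. Its sum over all lags is at most

$$C\sum_{s\ge0}(s+1)^{i-2}\min\{\epsilon,\rho^s\}\le C\epsilon\ln^{i-1}(e/\epsilon).$$

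Since $i-1\le k-d+1$, the total bias is at most $C\epsilon\ln^{k-d+1}(e/\epsilon)+C/T$.

*Variance.* By Poisson splitting, the rows of each $\hat{\mathbf K}_i$ are independent. For deterministic $f$, the compound Poisson variable $X=(\hat{\mathbf N}_if)(x)$ satisfies

$$(\mathbf EX)^2\le C\pi(x)^2(\mathbf R_if^2)(x),\qquad\operatorname{Var}X\le C\pi(x)(\mathbf R_if^2)(x)/T_1.$$

It is independent of $Y=\hat{\mathbf D}_i(x,x)$, so $\operatorname{Var}(XY)=\mathbf EY^2\operatorname{Var}X+(\mathbf EX)^2\operatorname{Var}Y$. Put $V(x)=1+\Lambda8^J/(1+T_0\pi(x))$. Then (9) gives the pointwise bounds

$$\mathbf E(\hat{\mathbf K}_if)^2\le CV\,\mathbf R_if^2\quad(i\ge2),\qquad\operatorname{Var}(\hat{\mathbf K}_if)\le\frac{CV}{T_1\pi}\,\mathbf R_if^2\quad(i\ge1).\tag{11}$$

Now write

$$\hat M_\iota-\mathbf E\hat M_\iota=\sum_{i=1}^q\big(\pi\,\mathbf E\hat{\mathbf K}_1\cdots\mathbf E\hat{\mathbf K}_{i-1}\big)\big(\hat{\mathbf K}_i-\mathbf E\hat{\mathbf K}_i\big)\hat{\mathbf K}_{i+1}\cdots\hat{\mathbf K}_q\mathbf 1.$$

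The summands are orthogonal, and each left factor is bounded entrywise by $C\pi$. Condition on the factors to the right of position $i$. Use row independence and the second bound of (11), then apply the first bound repeatedly. This yields

$$\operatorname{Var}\hat M_\iota\le\frac C{T_1}\sum_{i=1}^q\pi(V\mathbf R_iV\cdots\mathbf R_{q-1}V)\le\frac C{T_1}\pi(V^k)\le\frac C{T_1}\Big(1+\frac{\Lambda^k8^{Jk}S}{T_0}\Big).$$

The middle step is Hölder's inequality for at most $k$ factors $V\ge1$, each evaluated at a state with law $\pi$. The last step uses $\sum_x\pi(x)/(1+T_0\pi(x))\le S/T_0$.

Since $8^{Jk}\le T^{1/4}$, the $\Lambda$ standard deviations sum to at most $C\delta_T+C\sqrt S\,T^{-5/6}$. Finally, $\sqrt S\,T^{-5/6}\le T^{-1/2}+ST^{-7/6}\le\delta_T+C\epsilon$. ■

## VI. Lower Bounds

### A. A Family of Environments

Let $k\ge d$. Take $\mathbb U=\{\pm1\}$, the Boltzmann policy $\mu_\theta(u|x)=(1+u\tanh\theta)/2$, and $\theta=0$. As in lower bounds for offline learning [14], we hide information behind randomly labeled states.

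An environment is specified by a length $L\ge1$, a positive distribution $\nu$ on $m$ *labels* $z$, and *masks* $\omega_z=(\omega_{z,0},\dots,\omega_{z,d-1})\in\{\pm1\}^d$. It has $3+2L+2m(d-1)$ states:

- a root $o$;
- corridor states $(s,i)$, with $s=\pm1$ and $1\le i\le L$;
- label states $(z,j,v)$, with $1\le j\le d-1$ and $v=\pm1$;
- two terminal states, with rewards $+1$ and $-1$.

All other rewards are zero. At every step the chain resets to $o$ with probability $1-\rho$. Otherwise it moves as follows.

1) From $o$ it goes to $(s,1)$ with $s$ uniform.
2) At $(+1,i)$ it advances if $u=+1$. At $(-1,i)$ it advances with probability $1/2$, whatever the action. If it does not advance, it returns to $o$.
3) Advancing from $(s,i)$, $i<L$, leads to $(s,i+1)$. Advancing from $(s,L)$ leads to $(z,1,s\omega_{z,0})$ with $z\sim\nu$.
4) From $(z,j,v)$, $j<d-1$, it goes to $(z,j+1,vu\omega_{z,j})$. From $(z,d-1,v)$ it goes to the terminal state with reward $vu\omega_{z,d-1}$.
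5) From a terminal state it returns to $o$.

The reset gives Assumption A.(3) with $\kappa=2$. The Taylor coefficients of $\tanh$ are bounded by one, which gives A.(2).

Put $\sigma_z=\prod_j\omega_{z,j}$ and $\bar\sigma=\sum_z\nu_z\sigma_z$. An excursion from $o$ that reaches a terminal state earns

$$G=\sigma_z\,s\,u_1\cdots u_{d-1},\tag{12}$$

where $u_j$ is its action at label stage $j$. Summing over the paths from $o$ to the terminal states gives

$$\bar\alpha(\theta)=\tfrac12\,\bar\sigma\rho^d(\rho/2)^L\,\pi_\theta(o)\,\big[(1+\tanh\theta)^L-1\big]\tanh^{d-1}\theta.\tag{13}$$

Here $\pi_\theta(o)\ge1-\rho$ does not depend on $\nu$ or the masks. Its first $k$ derivatives at zero are bounded by $C$, by Lemma IV.2 with reward $1_o$. For $1\le j\le k$, the coefficient of $\theta^j$ in the bracket is $L^j/j!+O(L^{j-1})$. Hence there is a constant $L_0$ such that

$$\bar\alpha^{(k)}(0)=\gamma_L\bar\sigma,\qquad\gamma_L\ge c\,(\rho/2)^LL^{k-d+1}\quad\text{for }L\ge L_0.\tag{14}$$

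Given $(\nu,\sigma)$, we draw the masks independently and uniformly subject to their products $\sigma_z$. An excursion is *touched* by a record if one of the chosen times falls on its label states. An *$\ell$-summary* consists of $\ell$ independent labels drawn from $\nu$, together with $\sigma_z$ for each label that occurs at least twice.

*Lemma VI.1:* From an $\ell$-summary, and with no other knowledge of $(\nu,\sigma)$, one can simulate the records of any learner exactly, until the total number of touched excursions exceeds $\ell$.

*Proof:* The *level* of a state is what remains after forgetting $s,z,v$ and the terminal sign. At $\theta=0$ both corridors advance with probability $\rho/2$. The levels therefore form a Markov chain of known law. For each record, generate them first, going back to the last visit to $o$ at or before time zero.

Given the levels and the environment, the excursions are independent. In each, $s$ and the $u_j$ are independent uniform signs, independent of $z\sim\nu$. All other actions have a known conditional law given $s$ and the levels.

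An untouched excursion exposes its label and mask only through $G$. Since $u_1$ is unseen, $G$ is an independent uniform sign. Such an excursion needs no information to simulate.

Give the touched excursions the labels of the summary, in order. For a repeated label, $\sigma_z$ is known, so its mask can be drawn once and used throughout.

A label that occurs once has a fresh mask. Its bits $v$ at the label stages are then uniform and independent of each other, of $s$, and of the $u_j$. Only the relation (12) involves $\sigma_z$. To see all of $s,u_1,\dots,u_{d-1},G$, a record would need one time in the corridor, one at each label stage, and one at or after the terminal state. That is $d+1$ times. At least one of these signs is thus unseen, and the visible ones are independent and uniform whatever $\sigma_z$ is. ■

*Lemma VI.2:* Let $\ell=\lfloor m/(200\lceil\ln m\rceil)\rfloor$. There is a random pair $(\nu,\sigma)$, with $\nu$ positive, such that as $m\to\infty$:

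1) $\bar\sigma\ge1/10$ with probability $1-o(1)$;
2) the unconditional laws of the $\ell$-summary under $(\nu,\sigma)$ and $(\nu,-\sigma)$ are within total variation distance $o(1)$.

*Proof:* See Appendix B. ■

### B. The Minimax Lower Bound

*Proof of the lower bound in Theorem IV.1:* First take $L=L_0$, $m=2$, $\sigma=(1,-1)$ and $\nu=(1\pm\zeta,1\mp\zeta)/2$, with $\zeta=c/\sqrt T$. At most $dT$ excursions are touched. By Lemma VI.1, the data can be generated from $dT$ tosses of a coin of bias $\pm\zeta$. For small $c$, the two laws are within total variation distance $1/2$, while the derivatives are $\pm\gamma_{L_0}\zeta$. Thus $\mathcal R_{k,d}\ge c/\sqrt T$. This proves the claim if $S\le T^{1/4}$, since then $\epsilon\ln^k(e/\epsilon)\le C/\sqrt T$.

Suppose $S>T^{1/4}$. Take $m=\lfloor S/(4d)\rfloor$ and $\ell$ as in Lemma VI.2. Considering $T\le\sqrt S$ and $T>\sqrt S$ separately shows that $T\epsilon\le CS/\ln S$. Hence $\ell\ge c_1T\epsilon$ for a constant $c_1>0$.

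Let $L\ge L_0$ be the least integer with $(\rho/2)^L\le c_1\epsilon/(10d^2)$. Then $(\rho/2)^L\ge c\epsilon$, and $L$ is of order $\ln(e/\epsilon)$. In particular $L\le C\ln S$, so the environment has at most $S$ states.

The label states have stationary probability at most $d(\rho/2)^L$. The expected number of touched excursions is therefore at most $Td^2(\rho/2)^L\le\ell/10$, even with adaptive times. So the simulation fails to finish with probability at most $1/10$.

By Lemmas VI.1 and VI.2, the laws of the data under the two priors are within total variation distance $1/5+o(1)$. With probability $1-o(1)$, the derivative is at least $\gamma_L/10$ under one prior and at most $-\gamma_L/10$ under the other. In some environment, any estimator thus errs by at least $\gamma_L/10$ with probability at least $1/3$. By (14), $\gamma_L\ge c\epsilon\ln^{k-d+1}(e/\epsilon)$. ■

*Corollary VI.3:* Suppose that $\theta$ is known to be stationary with $|\bar\alpha^{(2)}(\theta)|\ge c_0$, for a sufficiently small constant $c_0>0$. Deciding whether $\theta$ is a local maximum or a local minimum, with error probability at most $1/3$, takes $\Theta(S/\ln S)$ two-point records. It takes $O(1)$ three-point records.

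*Proof:* The upper bounds follow from Theorem IV.1 and Chebyshev's inequality. For the lower bound take $d=2$, $L=1$ and $m=\lfloor S/8\rfloor$. By (13), the gradient vanishes and the second derivative is a positive constant times $\bar\sigma$. If $T\le\ell/2$, the simulation always finishes. Lemma VI.2 then gives error probability at least $1/2-o(1)$. ■

### C. Critics Trained on a Single Sample Path

Records taken from one path overlap, so the preceding bounds do not apply to them directly. However, the stationary mean update of a TD($\lambda$) critic $\hat Q_{\mathbf r}$, linear or not, is

$$\sum_{t\ge0}\lambda^t\,\mathbf E\Big[\nabla_{\mathbf r}\hat Q_{\mathbf r}(y_0)\big(g(y_t)-\bar\alpha+\hat Q_{\mathbf r}(y_{t+1})-\hat Q_{\mathbf r}(y_t)\big)\Big].$$

This is a combination of means of functions of two-point records. The same holds when the reward is built from an earlier critic.

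We model procedures driven by such means as statistical query algorithms [18]. A *query* specifies $d$ times and a function of the record with values in $[-1,1]$. The answer may be any number within $\zeta$ of its mean.

*Theorem VI.4:* For large $S$, consider environments satisfying Assumption A with $k=d$, whose derivatives of orders $1,\dots,d-1$ vanish, and with $|\bar\alpha^{(d)}|\ge c$. Any procedure making $N\ge1$ adaptive queries finds the sign of $\bar\alpha^{(d)}$ with worst-case probability at most $\frac12+2Ne^{-c\zeta^2S}$.

*Proof:* Take $L=1$, $m=\lfloor S/(4d)\rfloor$, $\nu$ uniform, and $\sigma\equiv+1$ or $\sigma\equiv-1$. By (13), these environments qualify. We may assume $\zeta\ge2d^2/m$, since otherwise the bound is vacuous.

Let $A(\omega)$ be the mean of a fixed query. By the proof of Lemma VI.1, only touched excursions matter, and there are at most $d$ of them. Changing one mask thus changes $A$ by at most $2d/m$. By Lemma VI.1 with $\ell=d$, the prior means $\mathbf E_\pm A$ differ by at most twice the probability of a repeated label, hence by at most $d^2/m\le\zeta/2$.

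McDiarmid's inequality now gives, under either prior,

$$\mathbf P\big(|A-\mathbf E_+A|>\zeta\big)\le2e^{-\zeta^2m/(8d^2)}.$$

Answer $\mathbf E_+A$ whenever this is allowed. Fix the procedure's random seed and consider the $N$ queries it asks when it always receives that answer. Except with probability $2Ne^{-\zeta^2m/(8d^2)}$, this same transcript occurs under either prior. The bound follows. ■

## VII. Case Study

Let $\mathbb X=\{\pm1\}$, $\mathbb U=\{-1,0,1\}$, and

$$\mu_\theta(u|x)\propto e^{\theta u},\qquad p(\bar x|x,u)=\tfrac12\big(1+\tfrac12\bar xu\big),\qquad g(x,u)=xu-u^2.$$

The state and action are independent in steady state, so

$$\bar\alpha(\theta)=\tfrac12(\mathbf E_\theta u)^2-\mathbf E_\theta u^2=-\tfrac23+\tfrac19\theta^2+O(\theta^4).$$

Thus $\theta=0$ is a strict local minimum, with second derivative $2/9$.

At this point $\psi=u$ and $\varphi=-2/3$, so the features of [3] span $\{1,u,u^2\}$. As in the proof of Theorem III.3, the first critic returns $\hat Q=-u^2$ up to a constant. For every $\lambda$,

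$$\hat H=\langle-u^2,\,u^2-\tfrac23\rangle=-\tfrac29.$$

With unlimited data, the two critics report a strict local maximum. Adding the single feature $xu$, as (4) prescribes, restores the correct value.

## VIII. Conclusions and Future Work

Compatible function approximation does not extend to the Hessian at a cost independent of the state space. Exactness of the two-critic scheme needs a copy of the score at every state. Any estimator based on independent multi-step transitions needs on the order of $S/\ln S$ of them.

The missing information is cheap to keep. With $\boldsymbol\Sigma_t=\sum_{s=1}^t\boldsymbol\psi(y_s)$, Lemma IV.2 gives the likelihood-ratio formula (cf. [8])

$$\nabla^2\bar\alpha=\sum_{t\ge0}\mathbf E\Big[\big((\boldsymbol\varphi+\boldsymbol\psi\boldsymbol\psi')(y_0)+\boldsymbol\psi(y_0)\boldsymbol\Sigma_t'+\boldsymbol\Sigma_t\boldsymbol\psi(y_0)'\big)g(y_t)\Big].$$

Storing the $n$ numbers $\boldsymbol\Sigma_t$ with each multi-step transition therefore removes the dependence on $S$.

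Our bounds concern data from one policy, so they do not cover finite differences across policies. They also do not exclude the use of a biased Hessian estimate as a preconditioner. We have not determined the logarithmic factor in the parametric term of (5), or the dependence of the constants on the mixing rate.

## Appendix A
## Proof of Lemma V.1

The Laguerre polynomial $\mathsf L_J(\xi)=\sum_j\binom Jj(-\xi)^j/j!$ satisfies, for $\xi\ge0$ and with dots denoting derivatives [19],

$$|\mathsf L_J|\le e^{\xi/2},\qquad\dot{\mathsf L}_J=-\sum_{j<J}\mathsf L_j,\qquad\xi\ddot{\mathsf L}_J+(1-\xi)\dot{\mathsf L}_J+J\mathsf L_J=0.$$

The first two facts give $|\dot{\mathsf L}_J|\le Je^{\xi/2}$ and $|\ddot{\mathsf L}_J|\le\binom J2e^{\xi/2}$. The third then gives $\xi|\ddot{\mathsf L}_J|\le J(2+\xi)e^{\xi/2}\le2Je^\xi$. Substituting $j=N+1$ in the Poisson series, we obtain

$$b(\xi)=e^{-\xi}\sum_{j\ge0}\frac{\xi^j}{j!}\left[1-(-1)^j\binom J{j+2}\Big/\binom J2\right]=1-e^{-\xi}\,\ddot{\mathsf L}_J(\xi)\Big/\binom J2.$$

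This proves (8).

Write $a=a_0+a_1$ with $a_0(N)=1/(N+1)$. Since $\mathbf E[1/((N+1)\cdots(N+j))]\le\xi^{-j}$, we have $\mathbf Ea_0^2\le\min\{1,2/\xi^2\}$. The Poisson Poincaré inequality $\operatorname{Var}f(N)\le\xi\,\mathbf E(f(N+1)-f(N))^2$ gives

$$\operatorname{Var}a_0\le\xi\,\mathbf E\big[(N+1)^{-2}(N+2)^{-2}\big]\le6/\xi^3.$$

Also, $|a_1|\le2^J$ and $a_1(N)=0$ for $N>J$. Hence $\mathbf Ea_1^2\le8^J\,\mathbf E2^{-N}=8^Je^{-\xi/2}$. Combining these bounds proves (9). ■

## Appendix B
## Proof of Lemma VI.2

Here let $J=\lceil\ln m\rceil$. Draw $i\in\{-J,\dots,J\}$ with probability

$$p_i\propto\binom{2J}{J+i}(1+5i^2)^{-2},$$

and put $W=1+5i^2\in[1,6J^2]$ and $\sigma=(-1)^i$. A finite difference of order $2J$ annihilates polynomials of smaller degree, so

$$\mathbf E[\sigma W^j]=0\qquad\text{for }2\le j\le J+1.\tag{15}$$

The central binomial coefficient is the largest. Therefore

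$$\sum_{i\ne0}p_i(1+5i^2)\le p_0\sum_{i\ne0}\frac1{5i^2}<\tfrac23p_0.$$

It follows that $1\le\mathbf EW\le\frac53p_0$ and $\mathbf E[\sigma W]\ge\frac13p_0\ge\frac15\mathbf EW$.

Take $m$ independent copies $(W_z,\sigma_z)$, and set $\nu_z=W_z/\sum_{\bar z}W_{\bar z}$. The averages of $W_z$ and of $\sigma_zW_z$ have standard deviation at most $6J^2/\sqrt m$. Chebyshev's inequality gives part 1).

For part 2), put $\beta=1/(100J)$. Given the weights, draw a Poisson number of labels from $\nu$, with mean $\beta\sum_zW_z\ge2\ell$. With probability $1-o(1)$ there are at least $\ell$ of them. The counts $N_z$ are conditionally independent Poisson variables with means $\beta W_z$, and the order of the labels is uniform given the counts. It thus suffices to compare the laws of the pairs $(N_z,\sigma_z1\{N_z\ge2\})$, which are unconditionally independent across $z$.

For one label, the total variation distance caused by flipping $\sigma$ is

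$$\sum_{j\ge2}\frac{\big|\mathbf E[\sigma e^{-\beta W}(\beta W)^j]\big|}{j!}\le\sum_{j\ge2}\sum_{l\ge0}\frac{\beta^{j+l}\big|\mathbf E[\sigma W^{j+l}]\big|}{j!\,l!}\le\sum_{s>J}\frac{(12\beta J^2)^s}{s!}\le3^{-J}.$$

The second step uses (15). The third uses $s!\ge(s/e)^s$ and $12e\beta J<1/3$. Over all labels the distance is at most $m3^{-J}\le m^{1-\ln3}=o(1)$. ■
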